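# Adaptive and shot-optimal quantum kernel classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum kernel classifier labels a point by measuring its overlaps with the training data, and the list of measurements is normally fixed before the first shot. We ask how many shots reliable classification needs when each outcome may decide which overlap is measured next. For pure states in dimension $d$, margin $\gamma$ and failure probability $e^{-L}$, the worst-case expected number is

$$\Theta\Big(\min\Big\{\frac{L}{\gamma^4},\ \frac{L+d\sqrt L}{\gamma^2}\Big\}\Big).$$

A fixed list needs $\Theta(L/\gamma^4)$ shots already on two qubits. For a fixed number of qubits, classical feedback therefore gives the same quadratic saving in the margin as amplitude estimation. We also determine the optimal cost under depolarizing noise, with a limited number of rounds, and on unseen data as a function of the training set size. Finally, we show that the SWAP test can need polynomially more shots than the GATES test when both are used optimally.

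## I. Introduction

A quantum kernel is the overlap of two embedded datapoints. A quantum device does not return this number. Each run of the circuit, or *shot*, returns a random bit whose bias depends on it. A trained classifier therefore pays for every label it produces, and may give different labels to the same point on different runs.

Shastry, Jayakumar, Patel and Bhattacharyya [1] proposed counting the shots needed for a *reliable* label instead of those needed for precise kernel values. They bounded this number through the margin and reduced it by retraining the Support Vector Machine (SVM) with their ShofaR programs. They also compared two overlap circuits, GATES and SWAP, by a constant *circuit factor*.

All their classifiers choose the measurements in advance. Yet the variance formulas behind the circuit factor show that both circuits become noiseless as the overlap approaches one. A classifier could spend its first shots finding training points close to the input and then measure only against those. Here we determine how much this can save.

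### A. Problem Setup

1. A finite labelled training set $\mathcal D$ is embedded as pure states in $\mathbb C^d$. The classifier knows the labels and the exact training kernel matrix, as in Assumption 1a of Ref. [1]. Classical computation is free.

2. The classifier learns about its input $x$ only through shots. A shot selects a training point $a$, called the *probe*, and runs the circuit for $K(x,a)$ once. The probe may depend on earlier outcomes and on private randomness.

3. The classifier is *reliable at $(x,y)$ with cost $S$* if it outputs $y$ with probability at least $1-\delta$ and uses at most $S$ shots in expectation. This counts all shots, not shots per kernel entry.

Let $N^*$ be the infimum of all $S$ such that every training set with margin $\gamma$ has a classifier that is reliable with cost $S$ at each of its points. As in the main experiments of Ref. [1], we begin with the task of reproducing the training labels. Unseen data are treated in Section V B. We write $L=\log(1/\delta)$.

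### B. Contributions

1. Theorem 1 determines $N^*$ for the GATES test up to absolute constants, jointly in the margin, dimension, reliability and depolarizing strength.

2. Theorem 2 shows that every fixed measurement list needs $\Omega(L/\gamma^4)$ shots on some two-qubit dataset. With $r$ rounds and fixed $d\ge2r+2$, the optimal exponent of $1/\gamma$ is $2+2/(2^r-1)$.

3. Theorem 3 shows that training data can replace shots. With $m$ samples of $k$-dimensional data, an unseen point costs $\Theta(L\gamma^{-2}+L\gamma^{-4}m^{-2/k})$.

4. Theorem 4 shows that no constant circuit factor relates the optimal classifiers. The ratio of SWAP shots to GATES shots can be $\Omega(d^{1/6}/\log^2d)$.

### C. Datasets

All results are analytical. The lower bounds use finite subsets of three families.

1. **Arcs:** the states $(\cos s,\sin s)$ with $\gamma\le|s|\le2\gamma$ and label $\operatorname{sgn}s$.
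2. **Sheets:** the states proportional to $(1,z,\gamma y)$, with $z\in\mathbb C^{d-2}$, $|z|\le1/2$ and label $y=\pm1$.
3. **Code:** a label qubit tensored with one of many random states (Appendix C).

## II. Preliminaries

*Notation:* Throughout, $d\ge2$, $0<\gamma\le1/8$ and $0<\delta\le1/16$. Constants are absolute unless stated otherwise. The embedded state of $x$ has density matrix $\rho_x$, and

$$K(x,x')=\operatorname{Tr}\rho_x\rho_{x'},\qquad \ell(x,x')=1-K(x,x')=\tfrac12\|\rho_x-\rho_{x'}\|_F^2 .$$

The distance between datapoints is the trace distance $\sqrt\ell$. The *record* of a run consists of its private randomness, probes and outcomes. We use three standard facts.

**Fact 1** (Bernstein). *A probability $p\le v$ can be estimated within $\Delta\le v$, with failure probability $\delta$, from $O(vL/\Delta^2)$ Bernoulli trials.*

**Fact 2.** *The outcome distributions of any measurement on $T$ copies of $\rho_x$ and of $\rho_{x'}$ are within total variation $\sqrt{1-K(x,x')^T}\le\sqrt{T\ell(x,x')}$.*

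Each shot measures one copy of the input, so Fact 2 applies to adaptive runs of at most $T$ shots.

**Fact 3** (Hardy's inequality [2]). *If $D\ge3$, $a\in\mathbb R^D$, and $f:\mathbb R^D\to\mathbb R$ is Lipschitz with compact support, then*

$$\int\frac{f(\zeta)^2}{|\zeta-a|^2}\,d\zeta\le\frac4{(D-2)^2}\int|\nabla f|^2\,d\zeta .$$

### A. Support Vector Machines

A labelled set has *margin $\gamma$* if some Hermitian $W$ with $\|W\|_F=1$ and some real $b$ satisfy $y(\operatorname{Tr}W\rho_x+b)\ge\gamma$ at all its points.

Let $A$ be a finite set with margin $\gamma$ that contains both labels. Let $\sigma_+,\sigma_-$ be closest points of the convex hulls of its two classes, so that $\|\sigma_+-\sigma_-\|_F\ge2\gamma$. The hard-margin SVM is the sign of

$$g_A(x)=\operatorname{Tr}\big[\big(\rho_x-\tfrac12(\sigma_++\sigma_-)\big)(\sigma_+-\sigma_-)\big].$$

This function does not depend on the choice of closest pair.

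**Definition 1** (Consistency). A point $(x,y)$ is *consistent* with $A$ if $y\,g_A(x)\ge\frac12\|\sigma_+-\sigma_-\|_F^2$. If $A$ has only one label, consistency means that $y$ is this label. No point is consistent with the empty set.

By optimality of $\sigma_\pm$, every point of $A$ is consistent with $A$.

### B. Overlap Circuits

The GATES test prepares $x$, undoes the preparation of $a$, and measures all qubits. The SWAP test measures one ancilla. Call any outcome other than all zeros a *click*. A shot clicks with probability

$$p_a(x)=\nu+\kappa\,\ell(x,a).\tag{1}$$

| Circuit | $\nu$ | $\kappa$ |
|---|---|---|
| ideal GATES | $0$ | $1$ |
| GATES with depolarizing strength $\lambda\le1/2$ | $\lambda(1-1/d)$ | $1-\lambda$ |
| SWAP | $0$ | $1/2$ |

The last two rows can be simulated from the first by random bit flips. Lower bounds for ideal GATES therefore hold for all three.

## III. Sampling Noise Near the Input

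The cost of evaluating an SVM is proportional to the click probability of its probes.

**Lemma 1.** *Let $A$ have margin $\gamma$ and let $(x,y)$ be consistent with $A$. Suppose $p_a(x)\le v$ for all $a\in A$, where $v\ge\gamma^2$. Then a fixed list of $O(vL/\gamma^4)$ shots returns $y$ with probability at least $1-\delta$.*

*Proof.* Assume $A$ has both labels. Draw each probe independently according to the convex weights of $\sigma_+$. The shot then clicks with probability $\nu+\kappa(1-\operatorname{Tr}\rho_x\sigma_+)\le v$. By Fact 1 we obtain $\operatorname{Tr}\rho_x\sigma_+$ within $\gamma^2/2$, and likewise $\operatorname{Tr}\rho_x\sigma_-$. This determines $g_A(x)$ within $\gamma^2$, whereas $y\,g_A(x)\ge2\gamma^2$. ∎

Taking $A=\mathcal D$ and $v=1$ gives the baseline $O(L/\gamma^4)$. An SVM trained on a small ball around $x$ still has margin $\gamma$ but has a much smaller $v$. Two questions remain: how many shots it takes to find that ball, and whether any other strategy does better.

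## IV. Optimal Number of Measurements

**Theorem 1.** *For the GATES test with depolarizing strength $0\le\lambda\le1/2$,*

$$N^*=\Theta\left(\frac L{\gamma^4}\,\min\Big\{1,\ \lambda+\gamma^2\sqrt{1+d^2/L}\Big\}\right).\tag{2}$$

For $\lambda=0$ and fixed $\delta$, this is $\Theta(\min\{\gamma^{-4},d\gamma^{-2}\})$. For fixed $d$ it is $\Theta(\gamma^{-2})$, which by Fact 2 no measurement on copies of the input can improve. The gain from feedback disappears once $d$ reaches $\sqrt L/\gamma^2$, and device noise limits it to a factor of order $1/\lambda$.

### A. Locating the Input

The search may use only the training points as probes, however they are arranged.

**Lemma 2.** *Let $\eta\in(0,1]$ satisfy $\eta\ge16\nu$, and let $\mathcal D_1$ be any finite set of pure states in $\mathbb C^d$. There is a search with at most $T$ shots and probes in $\mathcal D_1$ that, for every input $x\in\mathcal D_1$, returns $\hat x\in\mathcal D_1$ with $\ell(x,\hat x)\le\eta$ with probability at least $1/2$. For GATES, $T=O(d^2/\eta)$. For SWAP, $T=O(d^2/\eta+d^3\log d)$.*

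The proof is in Appendix A. We take $T\ge1/\eta$ and write $\theta=\sqrt\eta$.

### B. The Adaptive Classifier

The classifier uses a set $\mathcal D_1$ for searching and a set $\mathcal D_2$ of margin $\gamma$ for training local SVMs. Its *centres* form a maximal subset of $\mathcal D_1$ with pairwise distances greater than $\theta$. For each centre $c$, let $A_c$ consist of the points of $\mathcal D_2$ within $4\theta$ of $c$.

1. Run the search of Lemma 2 to obtain $\hat x$.
2. Estimate $\ell(x,\hat x)$ from $O(L/\eta)$ shots. Accept $\hat x$ if the estimate is at most $6\eta$, and otherwise return to step 1. Give up after $\lceil8\log(3/\delta)\rceil$ attempts.
3. Take a centre $c$ within $\theta$ of $\hat x$. Apply Lemma 1 to $A_c$ with $v=65\eta$ and failure probability $\delta/3$.

**Lemma 3.** *Let $\max\{\gamma^2,16\nu\}\le\eta\le1$. Suppose that*

*(i) $x$ is within $1/(4\sqrt T)$ of a point of $\mathcal D_1$, and*

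*(ii) $(x,y)$ is consistent with $A_c$ for every centre $c$ within $4\theta$ of $x$.*

*Then the classifier is reliable at $(x,y)$ with cost $O(T+L/\eta+\eta L/\gamma^4)$.*

*Proof.* By (i), Fact 2 and the triangle inequality, step 1 gives $\ell(x,\hat x)\le4\eta$ with probability at least $1/4$. By Fact 1 and monotonicity in $\ell$, step 2 can be made to accept such a point with probability at least $1/2$, and to accept a point with $\ell>9\eta$ with probability at most $\delta/24$.

The expected number of attempts is thus at most $8$. Giving up has probability at most $\delta/3$, and so does accepting a point with $\ell>9\eta$. Otherwise $x$ is within $4\theta$ of $c$, so each probe in $A_c$ clicks with probability at most $\nu+64\eta\le65\eta$. Lemma 1 and (ii) finish the proof. ∎

*Proof of the upper bound in Theorem 1.* Take $\mathcal D_1=\mathcal D_2=\mathcal D$, so that (i) and (ii) hold at every training point. Set

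$$\eta=\max\big\{16\lambda,\ \gamma^2\sqrt{1+d^2/L}\big\}.$$

If $\eta\le1$, then $(d^2+L)/\eta\le\eta L/\gamma^4$, and Lemma 3 gives cost $O(\eta L/\gamma^4)$. If $\eta>1$, use the baseline. ∎

The lower bound is proved in Appendix B. On Sheets, a probe at position $a$ carries $O(\gamma^4/|z-a|^2)$ information about the label. We must therefore bound the mean *inverse* squared distance of the probes. A lower bound on their mean squared distance would not suffice, since a few very close probes could reveal the label. Hardy's inequality gives the bound we need: $\mathbb E|z-a|^{-2}=O(1+T/d^2)$ after $T$ adaptive shots.

*Relation to previous work.* Vanishing variance near the true state is the mechanism behind adaptive tomography [3] and low-regret learning of pure states [4,5]. Those protocols may measure along any state. Local SVMs are a classical idea [6,7]. The proof of Lemma 2 combines the log-determinant potential used for bandit PCA [8] with the Bayesian-potential and minimax method of Ref. [9]. Our lower bound follows the van Trees argument [10], with Hardy's inequality in place of the Cauchy–Schwarz step.

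## V. Rounds, Unseen Data and the Circuit Factor

### A. Limited Feedback

Hardware is often accessed in batches. An *$r$-round* classifier submits at most $r$ lists of shots, each chosen from the outcomes of the earlier lists. Let $N_r^*$ be the analogue of $N^*$ for such classifiers.

**Theorem 2.** *For ideal GATES or SWAP:*

*(a) If $d\ge4$, then $N_1^*=\Theta(L/\gamma^4)$.*

*(b) If $d\ge2r+2$, then $N_r^*=\Theta\big(\gamma^{-2-2/(2^r-1)}\big)$, with constants depending on $r,d,\delta$.*

The classifiers of Ref. [1] use one round. By (a), no choice of coefficients, shot allocation or nonlinear post-processing improves their worst-case exponent beyond $4$. A second round lowers the exponent to $8/3$ and a third to $16/7$.

### B. Unseen Data

Consider distributions on labelled states in $\mathbb C^d$ with margin $\gamma$ whose support can be covered by $(R/s)^k$ balls of radius $s$, for every $s\le1$. This covering condition holds for Lipschitz embeddings of bounded $k$-dimensional inputs.

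Let $N^*(m)$ be the infimum of all $S$ with the following property. Some learning rule maps $m$ independent samples from any such distribution to a classifier that is reliable with cost $S$ outside a set of expected probability mass at most $\epsilon$.

**Theorem 3.** *Fix $d$, an integer $1\le k\le2d-4$, $R\ge4$ and $0<\epsilon\le1/4$. For ideal GATES or SWAP and all $m\ge m_0$,*

$$N^*(m)=\Theta\Big(\frac L{\gamma^2}+\frac L{\gamma^4m^{2/k}}\Big).$$

*Here $m_0$ and the constants depend only on $d,k,R,\epsilon$.*

The saving begins while the typical nearest training point is still much farther away than $\gamma$, so it does not rest on memorizing labels. For two-dimensional inputs, as in the datasets of Ref. [1], $O(\gamma^{-2})$ samples give the full saving.

### C. The Circuit Factor

For one-round classifiers, Theorem 2(a) confirms that the two circuits differ by a constant factor in the worst case. With feedback this is no longer true.

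**Theorem 4.** *For the ideal circuits,*

$$N^*_{\rm GATES}\le N^*_{\rm SWAP}=O\big(N^*_{\rm GATES}+d^3\log d\big).$$

*If $d\le\gamma^{-2}$, then also*

$$N^*_{\rm SWAP}=\Omega\big(\min\{L\gamma^{-4},\,d^{7/3}\}/\log^2d\big).\tag{3}$$

The first line follows from Section II B and from the proof of Theorem 1 with the SWAP value of $T$. Equation (3) is proved in Appendix C.

The circuits are thus equivalent up to constants when $d^2\log d\le\gamma^{-2}$. At $\gamma=d^{-7/12}$ and fixed $\delta$, however, GATES needs $\Theta(d^{13/6})$ shots and SWAP needs $\Omega(d^{7/3}/\log^2d)$. It is known that the variance ratio for a single kernel entry diverges as $K\to0$ [1,11]. Theorem 4 shows that no choice of probes or decision rule avoids a polynomial loss.

### D. Comparison with the Literature

A hard-margin SVM with margin exactly $\gamma$, in the usual normalization, has coefficients $\beta$ with $\|\beta\|_1=\gamma^{-2}$. With $m_{\rm sv}$ support vectors, the bound of Ref. [1] totals order $m_{\rm sv}\|\beta\|_2^2L\ge L/\gamma^4$ shots.

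Gil-Fuster et al. [12] estimate the decision function within $\varepsilon$ from $O(\|\beta\|_1^2/\varepsilon^2)$ shots. With amplitude estimation they use $O(\|\beta\|_1/\varepsilon)$ coherent queries, which they prove optimal for that task. For classification these bounds become $\gamma^{-4}$ and $\gamma^{-2}$. For fixed $d$, Theorem 1 attains the second rate with single runs of the overlap circuit.

References [13,14] allocate shots adaptively when estimating the *training* matrix. We know of no earlier tight bound for outcome-dependent measurement during classification.

## VI. Summary and Outlook

We have determined the worst-case number of GATES shots needed for a reliable label. An optimal classifier first locates the input among the training states and then evaluates a local SVM. Its advantage over a fixed measurement list is limited by the dimension, the device noise, the number of rounds and the amount of training data, and we have given matching bounds for each. Two questions remain open.

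*The SWAP test.* The extra cost of SWAP lies between the $d^{7/3}$ and $d^3$ terms of Theorem 4, up to logarithms. We have not determined its exponent.

*Classical running time.* Lemma 2 uses the minimax theorem and a realization of the kernel matrix by states, and we do not claim that it is efficient. The classifier for Theorem 2(b) is explicit but has a worse dependence on $d$. Can a polynomial-time classifier attain Eq. (2)?

## Appendix A: Proofs of the Upper Bounds

### 1. One informative shot

Let the input have distribution $\mu$ on a finite set of pure states. Let $\sigma=\mathbb E\rho_x$ have eigenvalues $s_1\ge\dots\ge s_d$, and put

$$u=1-s_1,\qquad P=\operatorname{Tr}\sigma^2,\qquad \Phi_\alpha(\sigma)=\log\det(\sigma+\alpha I/d).$$

Note that $P\ge1/d$ and $1-P\le2u$.

**Lemma 4.** *Let $0<\alpha\le1/2$ and $\nu\le\alpha\le u$. For some probe in the support of $\mu$, replacing $\sigma$ by the posterior mean after one shot decreases $\Phi_\alpha$ in expectation by $\Omega(\alpha/d)$ for GATES, and by $\Omega(\min\{\alpha/d,1/d^2\})$ for SWAP.*

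*Proof.* Work in the eigenbasis of $\sigma$. Let $\tau=\sigma+\alpha I/d$, with diagonal entries $t_i$. For a probe $a$, let $p_a$ be its overall click probability and define

$$q_a=\min\{p_a,1-p_a\},\qquad Y_a=\mathbb E_x[K(x,a)(\rho_x-\sigma)],$$

$$W_a=\kappa\,\tau^{-1/2}Y_a\tau^{-1/2},\qquad w_a=\|W_a\|_F .$$

*The decrease of the potential.* If $q_a=0$, then $Y_a=0$. Otherwise the posterior mean is $\sigma-\kappa Y_a/p_a$ after a click and $\sigma+\kappa Y_a/(1-p_a)$ after no click. Let $\omega_i$ be the eigenvalues of $W_a$. The function $\psi(s)=s-\log(1+s)$ satisfies $\psi(s)\ge s^2/(2+2|s|)$ for $s>-1$. The expected decrease is therefore

$$G_a=\sum_i\Big[p_a\psi\Big(\frac{-\omega_i}{p_a}\Big)+(1-p_a)\psi\Big(\frac{\omega_i}{1-p_a}\Big)\Big]\ge\frac{w_a^2}{2(q_a+w_a)} .$$

Let $G=\max_aG_a$. Using $2Gw_a\le2G^2+w_a^2/2$ and averaging over $a\sim\mu$ gives

$$\mathbb Ew_a^2\le4G\,\mathbb Eq_a+4G^2.\tag{A1}$$

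*A moment bound.* On complex matrices with the Frobenius inner product, define the positive semidefinite operator

$$\mathcal C(B)=\mathbb E_x[\langle\rho_x-\sigma,B\rangle(\rho_x-\sigma)].$$

Then $Y_a=\mathcal C(\rho_a)$, so the covariance operator of $Y_a$ is $\mathcal C^3$. For a matrix unit $E_{ij}$, put $c_{ij}=\langle E_{ij},\mathcal CE_{ij}\rangle=\mathbb E|(\rho_x-\sigma)_{ij}|^2$. Jensen's inequality gives

$$\mathbb E|(Y_a)_{ij}|^2\ge\langle E_{ij},\mathcal C^3E_{ij}\rangle\ge c_{ij}^3.\tag{A2}$$

Since $\rho_x^2=\rho_x$, we have $\sum_jc_{ij}=s_i(1-s_i)$. Since $\kappa\ge1/2$, Eq. (A2) gives the first inequality below. The second follows from Hölder's inequality and holds for any nonempty index set $J$:

$$\mathbb Ew_a^2\ge\frac14\sum_{i,j}\frac{c_{ij}^3}{t_it_j},\qquad \sum_{j\in J}\frac{c_{ij}^3}{t_j}\ge\frac{(\sum_Jc_{ij})^3}{(\sum_J\sqrt{t_j})^2}\ge\frac{(\sum_Jc_{ij})^3}{d\sum_Jt_j}.\tag{A3}$$

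*Case $s_1\le1/2$.* We have $\sum_jt_j\le2$ and $\sum_is_it_i\le2P$. By (A3) and Cauchy–Schwarz,

$$\mathbb Ew_a^2\ge\frac1{64d}\sum_i\frac{s_i^3}{t_i}\ge\frac{P^2}{64d\sum_is_it_i}\ge\frac P{128d}.$$

For GATES, $\mathbb Eq_a\le\mathbb E(1-p_a)=(1-\lambda)P+\lambda/d\le P$. Then (A1) and $P\ge1/d$ give $G=\Omega(1/d)$. For SWAP, $q_a\le1/2$ gives $G=\Omega(1/d^2)$.

*Case $s_1>1/2$.* Now $\sum_jc_{1j}\ge u/2$, $\sum_{j\ge2}t_j\le2u$ and $t_1\le2$. If $\sum_{j\ge2}c_{1j}\ge u/4$, then (A3) gives $\mathbb Ew_a^2\ge u^2/(1024d)$. Otherwise $c_{11}\ge u/4$. Because $Y_a$ is traceless,

$$\kappa|(Y_a)_{11}|=\Big|\sum_{j\ge2}t_j(W_a)_{jj}\Big|\le2uw_a ,$$

and (A2) gives $\mathbb Ew_a^2\ge u/1024\ge u^2/(1024d)$.

For all three circuits, $\mathbb Eq_a\le\mathbb Ep_a\le\nu+1-P\le3u$. Hence (A1) gives $G=\Omega(u/d)=\Omega(\alpha/d)$. ∎

### 2. Proof of Lemma 2

For inputs in $\mathcal D_1$, the outcome probabilities depend only on the kernel matrix. We may therefore design the search using any states in $\mathbb C^d$ that realize this matrix.

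First fix a prior on $\mathcal D_1$ and maintain the posterior. Run stages with $\alpha=1/2,1/4,\dots$, ending at the value in $(\eta/16,\eta/8]$. In each stage, take the shot of Lemma 4 for as long as $u>\alpha$.

A stage begins with $u\le2\alpha$. The concave function $\Phi_\alpha$ attains its minimum over density matrices at the pure states. At the start of the stage it exceeds this minimum by at most

$$\sum_{j\ge2}\log(1+ds_j/\alpha)\le du/\alpha\le2d .$$

By Lemma 4 and optional stopping, the stage has expected length $O(d^2/\alpha)$ for GATES. The same holds for SWAP, except in the at most $\log_2d$ stages with $\alpha>1/d$, each of which has expected length $O(d^3)$. Summing over stages gives the stated orders.

At the end, draw $\hat x$ from the posterior. Then $\mathbb E\ell(x,\hat x)=\mathbb E(1-P)\le\eta/4$. Let $T$ be four times the bound on the expected length, rounded up, and stop after $T$ shots. Two applications of Markov's inequality give success probability at least $1/2$.

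This holds for every prior. There are finitely many inputs and finitely many deterministic searches of length at most $T$. The minimax theorem therefore gives one randomized search that succeeds with probability at least $1/2$ on every input. ∎

### 3. Upper bounds in Theorem 2

Part (a) is Lemma 1. For (b) we use barycentric spanners [15] and a schedule of the kind used for batched bandits [16]. Put

$$u_j=\gamma^{2(1-2^{-j})/(1-2^{-r})},\qquad 0\le j\le r.$$

Starting from $A_0=\mathcal D$, we maintain a set $A_j\ni x$ on which $\ell(x,\cdot)\le u_j$.

In round $j$, choose among the $\rho_a$ with $a\in A_{j-1}$ a basis of their real span with maximal Gram determinant. It has at most $d^2$ members. By Cramer's rule, each such $\rho_a$ has coefficients in $[-1,1]$ in this basis, and they are computable from the kernel matrix.

Estimate the overlap of $x$ with each basis member within $u_j/(2d^2)$, with failure probability $\delta/(rd^2)$. This determines $\ell(x,a)$ within $u_j/2$ throughout $A_{j-1}$. Let $A_j$ consist of the points whose estimate is at most $u_j/2$. This preserves the invariant.

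By Fact 1, the round costs $O\big(d^6\log(rd/\delta)\,u_{j-1}/u_j^2\big)$, and $u_{j-1}/u_j^2=\gamma^{-2-2/(2^r-1)}$. Points with opposite labels have $\ell\ge2\gamma^2>u_r$, so every member of $A_r$ has the label of $x$. ∎

### 4. Upper bound in Theorem 3

Split the sample into halves $\mathcal D_1,\mathcal D_2$ of sizes $m_1,m_2$. Write $\mathcal N(s)=(R/s)^k$. We bound the probability that a fresh point violates the conditions of Lemma 3.

For (i), partition the support into at most $\mathcal N(1/(8\sqrt T))$ cells of diameter at most $1/(4\sqrt T)$. Among $m_1+1$ points, at most one per cell is alone in its cell. By exchangeability, (i) fails with probability at most $\mathcal N(1/(8\sqrt T))/(m_1+1)$.

For (ii), condition on $\mathcal D_1$. There are at most $\mathcal N(\theta/2)$ centres. Fix one, and let $A$ be the points within $4\theta$ of it among $\mathcal D_2$ and the fresh point.

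If $A$ has both labels, Carathéodory's theorem represents each of $\sigma_\pm$ by at most $d^2$ points. Removing any other point leaves the SVM unchanged, so that point is consistent with the rest. If $A$ has one label, a point is inconsistent with the rest only when it is alone. By exchangeability and a union bound, (ii) fails with probability at most $2d^2\mathcal N(\theta/2)/(m_2+1)$.

For fixed $d,k,R$, both bounds are $O(\eta^{-k/2}/m)$. Take $\eta=\max\{\gamma^2,Cm^{-2/k}\}$ with $C=C(d,k,R,\epsilon)$ large enough. Then the two bounds sum to at most $\epsilon$, and $\eta\le1$ for $m\ge m_0$. Lemma 3 gives cost $O(\eta L/\gamma^4)$. ∎

## Appendix B: Proofs of the Lower Bounds

These bounds hold even if the classifier knows the training states. Except for the noise term in Theorem 1, it suffices to treat ideal GATES.

### 1. Reduction to relative entropy

Given a classifier of cost $S$, let it abstain if it has not finished after $T=\lceil8S\rceil$ shots. Reliability at two oppositely labelled points forces $S\ge1/2$, so $T=O(S)$.

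For a compact labelled family, take as training set a finite subset that contains, for each member, a point with the same label and $\ell\le\delta^2/T$. By Markov's inequality and Fact 2, the truncated classifier is then correct with probability at least $3/4$, and wrong with probability at most $2\delta$, on the *whole* family.

Let $\mathrm{kl}$ denote binary relative entropy. For any $x,x'$ with opposite labels that satisfy these two bounds, the chain rule and data processing give

$$\mathbb E_x\sum_t\mathrm{kl}\big(p_{a_t}(x),p_{a_t}(x')\big)\ge\frac34\log\frac1{2\delta}-\log2\ge\frac L4 .\tag{B1}$$

The sum runs over the at most $T$ shots taken.

### 2. Arcs

Let $X$ be the Pauli matrix. The observable $X/\sqrt2$ has expectation $\sin(2s)/\sqrt2$, so Arcs has margin $\gamma$.

A probe at angle $a$ clicks with probability $\sin^2(s-a)$. This lies between $(s-a)^2/4$ and $16\gamma^2\le1/4$. Using $\mathrm{kl}(p,q)\le p\log(p/q)-\log(1-q)$, each term of (B1) is at most

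$$16\gamma^2\Big(2+\log\frac{64\gamma^2}{(s'-a)^2}\Big),$$

where $s'$ is the angle of $x'$. Fix a positive $x$ and average over $s'$ in any set covering at least half of the negative arc. The average of this bound is $O(\gamma^2)$, uniformly in $a$. Hence

$$T=\Omega(L/\gamma^2).\tag{B2}$$

### 3. Sheets

For an input $v=(z,\gamma y)$ and a probe $w=(a,\gamma y')$, we have $|v|^2,|w|^2\le1/3$ and

$$K=\frac{|1+\langle v,w\rangle|^2}{(1+|v|^2)(1+|w|^2)}\ge\frac14,\qquad 1-K\ge\frac{|v-w|^2}{(4/3)^2}\ge\frac{|z-a|^2}2 .$$

The observable $X/\sqrt2$ on the first and last coordinates has expectation $\sqrt2\gamma y/(1+|v|^2)$, so Sheets has margin $\gamma$.

Flipping $y$ changes $K$ by at most $4\gamma^2$. Since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, Eq. (B1) gives, for every $z$,

$$L\le512\,\gamma^4\;\mathbb E_{(z,+)}\sum_t|z-a_t|^{-2}.\tag{B3}$$

Let $\zeta$ be a block of complex coordinates of $z$, viewed as a real vector. The trace of the Fisher information of one shot about $\zeta$ is $I=|\nabla_\zeta K|^2/(K(1-K))$.

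Write $K=\cos^2\vartheta$. The angle $\vartheta$ between the two states is $1$-Lipschitz in $z$, and $I=4|\nabla_\zeta\vartheta|^2$. If the block has norm at most $\theta$ in both the input and the probe, then $|\nabla_\zeta\log K|\le3\theta+2\theta$. These two observations give

$$I\le4,\qquad I\le\frac{50\,\theta^2}{|z-a|^2}.\tag{B4}$$

**Lemma 5.** *Let $\zeta\in\mathbb R^D$, $D\ge4$, have density proportional to $(1-|\zeta|/\theta)_+^2$, independently of the other coordinates. Let $H$ be the record on input $(z,+)$ up to a bounded stopping time. Then every function $a(H)\in\mathbb R^D$ satisfies*

$$\mathbb E|\zeta-a(H)|^{-2}\le\frac{15}{\theta^2}+\frac1{(D-2)^2}\,\mathbb E\sum_{t\in H}I_t .$$

*Proof.* Condition on the private randomness and the other coordinates. Write the density as $f^2$ and the probability of record $h$ as $\Pi_\zeta(h)$. The function $\sqrt{\Pi_\zeta(h)}$ is a product of factors $\cos\vartheta$ and $\sin\vartheta$, so it is Lipschitz.

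Apply Fact 3 to $f\sqrt{\Pi_\zeta(h)}$ with centre $a(h)$, and sum over $h$. The cross terms cancel because $\sum_h\Pi_\zeta(h)=1$. This leaves

$$(D-2)^2\,\mathbb E|\zeta-a(H)|^{-2}\le4\int|\nabla f|^2+\mathbb E|\nabla\log\Pi_\zeta(H)|^2 .$$

For almost every $\zeta$, the scores of successive shots are martingale differences. The last term therefore equals $\mathbb E\sum_tI_t$. Radial integration gives

$$4\int|\nabla f|^2=\frac{2(D+1)(D+2)}{\theta^2}\le\frac{15(D-2)^2}{\theta^2}.\qquad∎$$

### 4. Lower bound in Theorem 1

For $d\ge4$, apply Lemma 5 with $\zeta=z$, $\theta=1/2$ and $D-2=2d-6\ge d/2$. Each probe is a function of the preceding record, so (B4) gives

$$\mathbb E|z-a_t|^{-2}\le60+16T/d^2.$$

Averaging (B3) over $z$ yields $L=O\big(\gamma^4T(1+T/d^2)\big)$, that is,

$$T=\Omega\big(\min\{L/\gamma^4,\ d\sqrt L/\gamma^2\}\big).\tag{B5}$$

For $d\le3$, Eq. (B5) follows from (B2).

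For the noise term, take two oppositely labelled states with $\ell=2\gamma^2$. They have margin $\gamma$. For either probe, the two click probabilities differ by at most $2\gamma^2$ and lie in $[\lambda/2,3/4]$. Each term of (B1) is thus at most $32\gamma^4/\lambda$, so $T=\Omega(\lambda L/\gamma^4)$.

The maximum of this bound, (B2) and (B5) has the order of Eq. (2). ∎

### 5. Lower bounds in Theorem 2

Restrict Sheets to $z=(z_1,\dots,z_r)$ with $z_j\in\mathbb C^2$ and $|z_j|\le\theta_j$, where

$$\theta_j^2=\frac{T^{-e_j}}{4r},\qquad e_j=1-2^{1-j}.$$

Give the blocks independent densities as in Lemma 5. Let $Q_j$ be the expected sum of $|z-a_t|^{-2}$ over the shots of round $j$.

There are at most $T$ such shots, and each probe is a function of the record before that round. The distance $|z-a_t|$ is at least the distance in block $j$. Lemma 5 for that block and the second bound in (B4) give

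$$Q_j\le T\Big(\frac{15}{\theta_j^2}+\frac{50}4\,\theta_j^2\sum_{i<j}Q_i\Big).$$

Since $2e_j=1+e_{j-1}$, induction gives $Q_j\le C_rT^{1+e_j}$, where $C_r$ depends only on $r$. By (B3),

$$L\le512\,rC_r\,\gamma^4\,T^{2-2^{1-r}}.$$

Solving for $T$ proves (b), and the case $r=1$ proves (a). ∎

### 6. Lower bound in Theorem 3

We use two distributions with uniform labels. The first is uniform on Arcs. The second is on Sheets, with $z$ uniform in a real $k$-dimensional ball of radius $1/2$. Both satisfy the covering condition with $R=4$. In each case, some training sample yields a classifier that is reliable with cost $S$ on at least $3/4$ of the mass.

For Arcs, this set contains a positive point and half of the negative arc, so (B2) applies.

For Sheets, the classifier is reliable at both labels for at least half of all $z$. At most a fraction $m(2s)^k=1/4$ of all $z$ lie within $s=(4m)^{-1/k}/2$ of a training position. Some $z$ therefore satisfies (B3) and has $|z-a_t|\ge s$ for every possible probe. This gives $T=\Omega(L\gamma^{-4}m^{-2/k})$. ∎

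## Appendix C: Lower Bound for the SWAP Test

We may assume that $d$ is large, since Eq. (3) otherwise follows from $S\ge1/2$. Put

$$n=\lfloor d/2\rfloor,\quad b=n^{1/3},\quad M=\lceil e^b\rceil,\quad\Lambda=12\log n,\quad T_0=\Big\lfloor\frac{n^2b}{16\Lambda^2}\Big\rfloor .$$

Draw independent Haar-random unit vectors $z_1,\dots,z_M\in\mathbb C^n$, called *codewords*. Let $q_\pm=(\cos s,\pm\sin s)$ with $\sin2s=\gamma\sqrt{2n}\le1$. The Code dataset consists of the states $q_y\otimes z_i$ with label $y$. The observable $X\otimes I/\sqrt{2n}$ shows that it has margin $\gamma$.

On input $q_y\otimes z$, a probe with codeword $a$ returns $\xi=\pm1$ with probability $(1+\xi K)/2$. Here $K=|\langle z,a\rangle|^2$ if the labels agree, and $K=(1-2n\gamma^2)|\langle z,a\rangle|^2$ otherwise. Call the probe a *hit* if $|\langle z,a\rangle|^2>\Lambda/n$.

**Lemma 6.** *There is a choice of codewords with the following property. Every classifier with at most $T_0$ shots, run on $q_+\otimes z_i$ with $i$ uniform, selects a hit with probability $o(1)$ as $n\to\infty$, uniformly in $\gamma$.*

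*Proof.* It suffices to treat deterministic classifiers. For a Haar-random $z$ and a fixed unit vector $a$,

$$\Pr\big(n|\langle z,a\rangle|^2>B\big)\le e^{-B/2}.\tag{C1}$$

Hence, with probability $1-o(1)$, all pairs of distinct codewords have squared overlap at most $8b/n$.

*Step 1: a Haar-random input.* Fix codewords with this property and let $z$ be Haar-random. Let $\mathcal E_{t,a}$ be the event that the first hit occurs at shot $t$ and has codeword $a$. Write

$$z=ga+\sqrt{1-|g|^2}\,v,\qquad z'=g'a+\sqrt{1-|g'|^2}\,v,$$

where $v\perp a$ and $g'$ is an independent copy of $g$. Then $z'$ is Haar-random and independent of $g$. Put $B=n|g|^2$, and fix $g,g',v$ with $\Lambda<B\le8b$ and $n|g'|^2\le\Lambda$.

Run the classifier on $z$ and stop just before the first hit. Each probe measured has a codeword $a'\ne a$ with $|\langle z,a'\rangle|\le\sqrt{\Lambda/n}$. We can write $z'=\chi z+(g'-\chi g)a$ with $\chi=1+O(B/n)$, so

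$$|\langle z'-z,a'\rangle|=O(\sqrt{Bb}/n)=o(\sqrt{\Lambda/n}).$$

The kernel values for $z$ and $z'$ are therefore below $1/2$ and differ by at most $\Delta=O(\sqrt{\Lambda Bb/n^3})$.

The log-likelihood ratio of $z$ to $z'$ has increments $O(\Delta)$ with conditional means $O(\Delta^2)$. By Azuma's inequality, except with probability $e^{-4b}$, its stopped value is at most

$$O\big(T_0\Delta^2+\Delta\sqrt{T_0b}\big)=O\Big(\frac B{b\Lambda}+\sqrt{\frac B\Lambda}\Big)\le\frac B4 .$$

It follows that

$$\Pr\nolimits_z(\mathcal E_{t,a})\le e^{B/4}\Pr\nolimits_{z'}(\text{shot }t\text{ uses }a)+e^{-4b}.$$

Now average over $g$, $v$ and the admissible $g'$. By (C1), $g'$ is admissible with probability at least $1/2$, and

$$\Pr(B>8b)\le e^{-4b},\qquad\mathbb E\big[e^{B/4}\mathbb 1_{B>\Lambda}\big]\le2e^{-\Lambda/4}.$$

Summing over $a$ and $t$, the probability of a hit is at most

$$4T_0e^{-\Lambda/4}+2MT_0e^{-4b}=o(1).$$

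*Step 2: a codeword as input.* We transfer this bound by a soft-covering argument in the manner of Ref. [17]. Let $h$ list the indices of $t\le T_0$ probes and the first $t-1$ outcomes. Define

$$Z_h(z)=\prod_{j<t}\big(1+\xi_jK_j(z)\big).$$

Let $F_h(z)=Z_h(z)$ if the first hit is at shot $t$ and $Z_h(z)\le e^{b/8}$. Otherwise let $F_h(z)=0$.

Condition on the at most $T_0$ codewords named in $h$ and apply Hoeffding's inequality to the others. Except with probability $\exp(-2e^{b/2})$,

$$\frac1M\sum_iF_h(z_i)\le\mathbb E_{z\sim{\rm Haar}}F_h(z)+e^{b/8}\Big(\frac{T_0}M+e^{-b/4}\Big).\tag{C2}$$

There are only $\exp(O(T_0b))$ lists $h$. We can therefore fix codewords that satisfy the overlap bound and satisfy (C2) for all $h$.

For any input $z$, the product $Z$ stopped before the first hit has expectation at most $(1+\Lambda^2/n^2)^{T_0}\le e^{b/16}$. It thus exceeds $e^{b/8}$ with probability at most $e^{-b/16}$. Summing over the lists that the classifier can produce,

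$$\sum_h2^{1-t}F_h(z)\le\Pr\nolimits_z(\text{hit})\le\sum_h2^{1-t}F_h(z)+e^{-b/16}.$$

The weights $2^{1-t}$ sum to at most $T_0$. By (C2), the hit probability for a uniform codeword exceeds that of Step 1 by $o(1)$. ∎

*Proof of Eq. (3).* Take a classifier of cost $S$ for this dataset and truncate it at $T=\lceil8S\rceil$. If $T>T_0$, then $S=\Omega(d^{7/3}/\log^2d)$.

Otherwise Lemma 6 gives an index $i$ such that a hit has probability at most $1/16$ on input $q_+\otimes z_i$. Let the classifier also abstain whenever it selects a hit for this $z_i$. It then outputs $+$ with probability at least $3/4$ on $q_+\otimes z_i$, and with probability at most $\delta$ on $q_-\otimes z_i$. Thus (B1) holds for this pair.

For each shot taken, both kernel values are at most $\Lambda/n$, and they differ by at most $2n\gamma^2\cdot\Lambda/n=2\gamma^2\Lambda$. Each term of (B1) is therefore $O(\gamma^4\Lambda^2)$, which gives $S=\Omega(L\gamma^{-4}/\log^2d)$. ∎
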